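# A Counting Proof for Anticipation-Based Temporal Pattern Generation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of the theorem of Wang and Yuwono that their anticipation network, with $m$ detectors and shift registers of length $r$, learns to generate any sequence of length $N\le m$ and degree at most $r$. As in the original analysis, learning is one-shot and the normalization constant satisfies the temporal masking inequality. Each detector is viewed as holding a word that can only lengthen, and a direct count shows that fewer than $2rN$ training steps change the network. Once a whole sweep leaves the network unchanged, the sequence is generated from its first component. An example shows that the original stopping test, which accepts the first sweep without a mismatch, can end training too early.**

## I. Introduction

A network that reproduces a temporal sequence must decide at each moment how much of the past to consult. In A-B-C-B-A, the symbol B alone does not tell what comes next, but A-B and C-B do. The *context* of a component is the shortest block immediately before it that determines it. The *degree* of a sequence is the greatest length of a context.

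Wang and Arbib [6] generated sequences with detectors trained to recognize contexts. Wang and Yuwono [7] made this scheme self-organizing: detectors compete for the input, the winner anticipates the next component, and a wrong anticipation makes it attend to a longer context. Longer contexts are preferred in the competition, a temporal version of the masking fields of Cohen and Grossberg [1]. The model was developed further in [8] and [5]. Outside neural networks, lengthening a context after a conflict is the principle of Kohonen's dynamically expanding context [2], and prediction from the longest stored suffix is familiar from prediction suffix trees [4].

The main result of [7], its Theorem 1, is that the network learns every sequence whose length is at most the number of detectors and whose degree is at most the register length. The proof follows each component until some detector anticipates it uniquely. It rests on three propositions, a corollary and two further claims, and it treats separately the components whose contexts would reach past the beginning of the sequence. We know of no other proof, although we have not been able to examine the full texts of [8] and [5].

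This paper proves the theorem, under the same one-shot and masking assumptions, by counting the steps at which something changes. A detector can lengthen its context at most $r$ times, and it can err without lengthening it at most $r$ times. The argument never asks which detector serves which component, and the beginning of the sequence needs no separate treatment.

The two preparatory propositions have counterparts in [7]: our Proposition 1 corresponds to its Propositions 1–3 and Corollary 1, and our Proposition 2 to its claims 1° and 2°. Both are proved here from the equations of the model. Bounding the total number of corrections is the standard method of mistake-bound learning [3]. Our contribution is the particular count, together with short proofs of the two propositions.

Sections II and III specify the network and its training. Section IV contains the whole proof. Section V records some side results, including a needed correction to the stopping test of [7], and Section VI discusses the argument.

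## II. Network Architecture

The network has $n$ input terminals, one for each symbol, and $m$ detectors. Each terminal feeds a chain of $r$ shift-register (SR) units. An input enters its chain with activity 1 and moves one place per time step, losing a fixed amount $\delta>0$ at each move. The successive activities are

$$v_k=1-(k-1)\delta,\qquad k=1,\dots,r,$$

and $\delta$ is chosen so that $v_r>0$.

Let $S=p_1\cdots p_N$ be the sequence to be learned. An end marker, if one is used, counts as its last component. For $1\le t<N$, the *window* $c_t$ consists of the last $\min(t,r)$ symbols of $p_1\cdots p_t$. It is what the registers hold at time $t$: the activity $V_{jk}$ of unit $k$ in chain $j$ equals $v_k$ if the $k$th last symbol of $c_t$ is $j$, and equals 0 otherwise.

If $S$ has degree at most $r$, then

$$c_s=c_t\quad\Longrightarrow\quad p_{s+1}=p_{t+1}. \tag{1}$$

Indeed, equal windows at different positions have length $r$, so they end with the context of $p_{t+1}$. We use nothing else about the degree of $S$.

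Detector $i$ has weights $W_{i,jk}$ from the SR units, a threshold $\theta_i$, and a degree parameter $d_i$. Its modulator stores a *link* to at most one terminal, which is the symbol that the detector anticipates.

## III. Learning Algorithm

### A. Model Definition

Initially $\theta_i=d_i=0$, there are no links, and the weights are $1/[r(1+C)+\varepsilon]$, where $\varepsilon$ is a small positive perturbation that breaks symmetry. The constant $C$ satisfies the masking inequality (15) of [7],

$$C>\frac{\delta r(r-1)}{6}\left[1+\frac{\delta+2}{v_r}\right]=\frac1{v_r}\sum_{k=1}^{r}v_k(v_k-v_r). \tag{2}$$

To check the equality, put $v_k=v_r+j\delta$, sum over $0\le j<r$, and use $2v_r+(2r-1)\delta=\delta+2$.

Let $g(x,y)=x$ if $x\ge y$, and $g(x,y)=0$ otherwise. A training *sweep* starts with empty registers and consists of steps $t=1,\dots,N-1$. Step $t$ has three parts, in the order followed in the worked example of [7].

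1) *Competition.* Detector $i$ has activity $g(\sum_{j,k}W_{i,jk}V_{jk},\theta_i)$, and is *active* if this is positive. An active detector $z$ of greatest activity wins. Ties may be broken in any way. Only the winner learns.

2) *Tuning.* With $A_z=\max[0,\,1-\delta(\max(d_z,1)-1)]$, the winner sets

$$W_{z,jk}\leftarrow\frac{g(V_{jk},A_z)}{C+\sum_{j',k'}g(V_{j'k'},A_z)},\qquad\text{then}\qquad \theta_z\leftarrow\sum_{j,k}W_{z,jk}V_{jk}. \tag{3}$$

This is the one-shot form of the normalized Hebbian rule, assumed throughout the analysis in [7].

3) *Anticipation.* If the link of $z$ is absent or differs from $p_{t+1}$, a *mismatch* occurs and $d_z$ increases by 1. The link is then set to $p_{t+1}$.

A detector is *committed* once it has won. A step is *idle* if it changes no weight, threshold, degree parameter or link. A sweep is idle if all its steps are.

### B. Sequence Generation

The registers are emptied and $p_1$ is presented. At each step the detectors compete as above, and the link of the winner supplies the next input. The network *generates* $S$ if the first $N$ inputs are $p_1,\dots,p_N$.

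## IV. Analysis of the Algorithm

The *word* $w_i$ of a committed detector is the string of symbols that passed the gate $g$ in (3) at its latest win. It determines the weights and the threshold. An uncommitted detector has the empty word, which is a suffix of every window.

*Proposition 1:* At step $t$ the following hold.

(a) A detector is active exactly when its word is a suffix of $c_t$. Among active detectors, a longer word gives a greater activity.

(b) The new word of the winner $z$ consists of the last $\max(d_z,1)$ symbols of $c_t$, or all of $c_t$ if there are fewer. Its old word is a suffix of the new one.

*Proof:* Since $v_k$ decreases with $k$, the gate passes exactly the symbols named in (b). The other assertion of (b) follows from (a): the old word is also a suffix of $c_t$, and it has at most $\max(d_z,1)$ symbols because $d_z$ never decreases.

For (a), by (3) a detector with a word of length $u\ge1$ has threshold

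$$h(u)=\frac{v_1^2+\cdots+v_u^2}{C+v_1+\cdots+v_u}.$$

Its input is the same fraction, with $v_k^2$ kept only when the word and $c_t$ agree in the $k$th last place. So it is active exactly when they agree in all $u$ places, and its activity is then $h(u)$.

By (2), $\sum_{k\le u}v_k(v_k-v_r)<Cv_r$, which says that $h(u)<v_r$. For $u<r$, the number $h(u+1)$ is an average of $h(u)$ and $v_{u+1}\ge v_r$ with positive weights, so $h(u+1)>h(u)$. Finally, an uncommitted detector is always active, with activity at most $r/[r(1+C)+\varepsilon]<1/(1+C)=h(1)$. Q.E.D.

We next show that the supply of detectors suffices. Let $K<N$ be the number of distinct windows. A committed detector *owns* a window if its word is a suffix of that window and every other detector with this property has a shorter word. A window has at most one owner, and two detectors that both own windows have different words.

*Proposition 2:* If $m\ge K$, every step has a winner, and after every step each committed detector owns a window. In particular, at most $K$ detectors are ever committed.

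*Proof:* Suppose that each committed detector owns a window before step $t$, as is vacuously true at the start of training. Either some detector is uncommitted, or the $m\ge K$ detectors own all the windows. In both cases some detector is active, so there is a winner $z$. Let its word change from $w$ to $w'$. Since committed detectors have different words, $z$ now owns $c_t$.

Let another detector, with word $x$, own a window $c$ before the step. It can lose $c$ only if $w'$ is a suffix of $c$ and $|w'|\ge|x|$. In that case $x$ is a suffix of $w'$, hence of $c_t$, and so $|w|\ge|x|$ because $z$ won. But $w$ is a suffix of $w'$, hence of $c$. This contradicts the ownership of $c$ before the step. Q.E.D.

*Theorem 1:* Consider the network of Sections II and III, with $m$ detectors, $r$ SR units per chain, one-shot learning, and $C$ satisfying (2). Let $S$ be any sequence of length $N\le m$ and degree at most $r$. Then at most $2rK<2rN$ training steps are not idle, so one of the first $2rK+1$ sweeps is idle. After an idle sweep the network generates $S$, and all further sweeps are idle.

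*Proof:* Fix a detector $z$. At a non-idle step won by $z$, either its word lengthens, or its word stays the same and a mismatch occurs. The first happens at most $r$ times, since words never shorten and have length at most $r$.

Suppose the second happens at step $t$. Then $z$ has won before, most recently at some position $s$, possibly in an earlier sweep. We claim that $1\le d_z\le r$ at the start of step $t$. The lower bound holds because a first win always gives a mismatch. If $d_z>r$, then $d_z\ge r$ already held at the start of the previous win, so that win stored the whole window $c_s$ and the link $p_{s+1}$. The present win stores the whole window $c_t$. The word stays the same, so $c_s=c_t$, and (1) gives $p_{s+1}=p_{t+1}$. Hence there is no mismatch, a contradiction. Since each mismatch raises $d_z$, the second kind of step also happens at most $r$ times.

By Proposition 2 at most $K$ detectors ever win, so at most $2rK$ steps are not idle.

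During an idle sweep the network stays fixed, and the winner at each $c_t$ is committed and has the link $p_{t+1}$. This winner is unique, since committed detectors have different words. Every later sweep therefore repeats this one. In generation, once the inputs have been $p_1,\dots,p_t$, the window is $c_t$ and the same detector supplies $p_{t+1}$. By induction on $t$, the network generates $S$. Q.E.D.

## V. Other Model Properties

Nothing in this section is needed for Theorem 1.

### A. Completion of Training

In [7], training is declared complete after a sweep without a mismatch. Such a sweep need not be idle, because a word can still lengthen in response to an earlier mismatch, and the sequence may then fail to be generated.

Take $r=3$, $m=9$ and $S=$ A-B-C-B-A-B-C-B-A, which has degree 2. The detectors for A and C acquire the link B in the first sweep and never change again. The table shows the steps with input B. Each entry gives the winner and its word, degree parameter and link after the step. An asterisk marks a mismatch.

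| Step | Window | Sweep 1 | Sweep 2 |
|---|---|---|---|
| 2 | AB | $y$: B, 1, C \* | $y$: AB, 3, C |
| 4 | BCB | $y$: B, 2, A \* | $z$: B, 1, A |
| 6 | BAB | $y$: AB, 3, C \* | $y$: BAB, 3, C |
| 8 | BCB | $z$: B, 1, A \* | $z$: B, 1, A |

Sweep 2 has no mismatch. Yet after it $y$ no longer responds to the window AB, so $z$ wins there and the network produces A-B-A instead of A-B-C.

Thus the statement that the network learns $S$ cannot be read as saying that the first mismatch-free sweep suffices. The remedy is to stop after a sweep with no mismatch *and no rise in any threshold*. A threshold rises exactly when a word lengthens, so this test detects precisely the idle sweeps.

### B. Efficiency of Training

An informal argument in Section V.A of [7] suggests that $k(k+1)/2$ sweeps suffice for a sequence of degree $k$. Our bound depends on the length of the sequence, and some such dependence is unavoidable. Let $q=2^j$ with $j\ge1$, let $r\ge2$, and consider the degree 2 sequence

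$$B_1\,A\,B_2\,A\cdots B_q\,A\,B_{q+1}$$

with distinct symbols $B_i$ and $A$.

Call an occurrence of $A$ *settled* if some stored word of length at least 2 is a suffix of its window. Such a word fits no other occurrence. An occurrence becomes settled only when the detector holding the word $A$ wins there and lengthens its word. The next unsettled occurrence then goes to an uncommitted detector and remains unsettled. So if $u$ occurrences are unsettled before a sweep, at least $\lfloor u/2\rfloor$ are unsettled after it.

After $j-1$ sweeps at least two unsettled occurrences remain. They receive the same anticipation, or none, although their successors differ. Hence at least $j$ sweeps are needed, which exceeds $k(k+1)/2=3$ for $j\ge4$.

### C. Multiple Sequences

The proof uses only (1) and $m\ge K$. It therefore applies without change when each sweep presents several sequences, each starting from empty registers, provided that (1) holds across all of them and $m$ is at least the total number $K$ of distinct windows. After at most $2rK$ non-idle steps, each sequence is generated from its first component.

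## VI. General Discussion

The proof separates three facts. Masking turns the competition into a search for the longest stored suffix. A winner never takes a window away from another detector, which bounds the number of detectors in use. A detector that stores whole windows can err only when its word grows, which bounds the number of corrections.

Condition (1) is also necessary for generation with fixed weights and links, since the next output of such a network depends only on its window. As in [7], the analysis concerns one-shot learning and says nothing about gradual weight changes. We do not claim that the bound on the number of sweeps is sharp.
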